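# How small can the mean squared error of inverse probability weighting be when the propensity score model is misspecified?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for inverse probability weighting bound the mean squared error (MSE) through the relative error of the fitted weights. That error can be much larger than the smallest relative error $\xi^*$ in the model. I construct an augmented estimator that competes with the model's best member. I assume outcomes missing at random, a known bound $c$ on their conditional second moment, and a model of $M$ weight functions with values in $[1,L]$. Neither an outcome model nor strict overlap is needed. For fixed $L$ and $\log M=o(n)$, the MSE is at most $cB(\xi^*)^2+o(1)$, uniformly over distributions. The function $B$ is explicit, and $B(\xi)^2=\xi/(1-\xi)$ for $\xi\le1/10$. It is the smallest nondecreasing function on $[0,1)$ that vanishes at zero and gives such a bound for every model. When $\log M=o(\sqrt n)$, the variance term also attains the optimal constant. By contrast, when propensity scores are at least $\rho$, the best factor that can be guaranteed for the relative error of the weights themselves is exactly $(1+\rho)^2/(4\rho)$.

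**Keywords:** inverse probability weighting; minimax risk; missing data; model misspecification; oracle inequality

## 1. Introduction

Inverse probability weighting (IPW) is a standard way to estimate a mean from incomplete data, and a wrong propensity score model can make it badly biased (Kang and Schafer, 2007). Tan (2020) bounds its MSE by the relative error of the weights, $\xi(w)=\mathbb E[(\pi(X)w(X)-1)^2]$, where $\pi$ is the true propensity score and $w$ is the working weight function. Katsumata (2024) proposes distribution balancing weighting (DBW), which minimizes a Kullback–Leibler (KL) divergence between true and working weights. His Propositions 3 and 4 show that DBW minimizes, in the limit, an upper bound on $\xi$ and hence on the MSE.

Minimizing an upper bound leaves two questions open. How close can we come to the guarantee enjoyed by the best weights in the model? And what is lost by estimating the weights from a finite sample?

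This paper answers both questions for finite models of bounded weights, assuming missingness at random and $\mathbb E[Y^2\mid X]\le c$ with $c$ known. Let $\xi^*$ be the smallest relative error in the model. A researcher who knew the best weights would have squared bias at most $c\xi^*$. I show that, without this knowledge, the best limiting guarantee is $cB(\xi^*)^2$, where

$$
B(\xi)=\begin{cases}\sqrt{\xi/(1-\xi)}, & 0\le\xi\le 1/10,\\[2pt] (4+50\xi)/27, & \xi\ge1/10.\end{cases}\tag{1}
$$

Optimality is over all models, for $\xi^*<1$, and among procedures that are uniformly consistent when the model is correct. For $\xi^*\le1/10$, the price of not knowing the best weights is thus the factor $1/(1-\xi^*)$. The main result, Proposition 3, is a finite-sample version that includes the variance. Section 4 gives a lower bound for each of its three main terms.

The improvement cannot come from making the relative error of the fitted weights smaller. Proposition 1 shows that any bound obtained in that way loses a factor that grows as overlap weakens. I instead construct the augmentation term of the augmented IPW estimator (Robins *et al.*, 1994) so that it passes a family of tests. The tests make every candidate weight function certify a bound for the same estimator.

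The method has two practical limitations. It needs the bound $c$, and it enumerates the model, which is costly for a fine grid on many coefficients. The contribution is therefore theoretical.

## 2. A numerical example

This section shows that DBW can select weights whose limiting MSE is far above $c\xi^*$. Let $X=0$ with probability $\nu=0.001$, and let $X=\pm1$ with equal probabilities otherwise. Set $\pi(0)=\rho=0.001$, $\pi(\pm1)=1/2$, and $Y=X$, so that $c=1$.

The model has two members. The first is $w_1\equiv2$. The second has $w_2(0)=1/\rho$ and $w_2(\pm1)=2(1\pm\epsilon)$, with $\epsilon=0.1$. In the limit, DBW minimizes $\mathrm{KL}(w)=\mathbb E[\pi w-1-\log(\pi w)]$.

| Weights | $\mathrm{KL}(w)$ | $\xi(w)$ |
|---|---|---|
| $w_1$ | 0.005217 | 0.000996 |
| $w_2$ | 0.005020 | 0.009990 |

DBW selects $w_2$. The resulting IPW estimator has limiting MSE $(1-\nu)^2\epsilon^2=0.00998$, about ten times $c\xi^*$. The estimator proposed below has limiting MSE at most $0.000997$.

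The ratio can be made arbitrarily large. For small $\nu$, DBW selects $w_2$ when $\epsilon^2$ is slightly below $2\nu\{2\rho-1-\log(2\rho)\}$. Since $\xi^*\le\nu$, the ratio is then at least of order $\log(1/\rho)$.

## 3. Proposed methodology

### 3.1 Setup

We observe $n\ge3$ independent copies of $(X,R,RY)$, where $R$ indicates that the outcome $Y$ is observed. The target is $\mu=\mathbb E[Y]$. Write $\pi(x)=\Pr(R=1\mid X=x)$ and $m(x)=\mathbb E[Y\mid X=x]$. Let $\mathcal P$ be the set of distributions satisfying

$$
Y\perp\!\!\!\perp R\mid X,\qquad \pi(X)>0,\qquad \mathbb E[Y^2\mid X]\le c. \tag{2}
$$

The model $\mathcal W$ is a set of $M$ weight functions with values in $[1,L]$. Infinite models are discussed in Section 3.5. Define

$$
\xi(w)=\mathbb E[(\pi w-1)^2],\qquad V(w)=\mathbb E[\pi w^2],\qquad \xi^*=\min_{w\in\mathcal W}\xi(w).
$$

For a fixed $w$, the Cauchy–Schwarz inequality gives

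$$
\mathbb E\Big[\Big(\frac1n\sum_{i=1}^nR_iw(X_i)Y_i-\mu\Big)^2\Big]\le c\Big\{\xi(w)+\frac{V(w)}n\Big\}. \tag{3}
$$

This inequality underlies the bounds of Tan (2020) and Katsumata (2024), who control $V(w)$ by assuming strict overlap, $\pi\ge\rho>0$. My benchmark is the right-hand side of (3) at the best $w$.

The symbol $\mathbb E_X$ integrates over a new covariate value with the sample held fixed. For estimated weights, $\xi$ is computed with $\mathbb E_X$. For a statistic $Z$, I write $\|Z\|=(\mathbb E Z^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change between lines. By rescaling $Y$, I take $c=1$ in the construction and in all proofs.

### 3.2 Problems in controlling the MSE through the relative error

A natural strategy is to make $\xi(\hat w)$ small and then apply (3). The next proposition gives the exact limit of this strategy.

**Proposition 1** (Optimal factor for the relative error of weights): Fix $\rho\in(0,1)$ and let $K=(1+\rho)^2/(4\rho)$.

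(i) Let $\tilde w$ minimize $\sum_{i=1}^n\{R_iv(X_i)^2-2v(X_i)\}$ over $v$ in the convex hull of $\mathcal W$. If $\pi\ge\rho$, then
$$\mathbb E[\xi(\tilde w)]\le K\xi^*+4L^2\sqrt{(\log M)/n}.$$

(ii) Fix an atomless covariate distribution, and let $\mathcal W$ contain the constants $(1+\rho)/(2\rho)$ and $2/(1+\rho)$. Suppose some estimated weights, not necessarily in $\mathcal W$, satisfy $\mathbb E[\xi(\hat w)]\le K'\xi^*+\epsilon_n$ whenever $\pi\ge\rho$, where $\epsilon_n\to0$ does not depend on $\pi$. Then $K'\ge K$.

*Proof.* (i) Let $w$ attain $\xi^*$. By the first-order condition, the sample mean of $(R\tilde w-1)(\tilde w-w)$ is at most zero. This function is a convex combination of the $M^2$ functions $(Rv-1)(v'-w)$ with $v,v'\in\mathcal W$, each bounded by $L^2$ in absolute value. Hoeffding's maximal inequality gives

$$
\mathbb E\,\mathbb E_X[(\pi\tilde w-1)(\tilde w-w)]\le2L^2\sqrt{(\log M)/n}.
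$$

Put $\tilde u=\pi\tilde w-1$, $u=\pi w-1$, and $s=(1+\rho)/\pi$. The quadratic form $(s-1)\tilde u^2-s\tilde uu+Ku^2$ has discriminant

$$
s^2-4K(s-1)=\{s-(1+\rho)\}\{s-(1+\rho)/\rho\}\le0.
$$

It is therefore nonnegative, which means that $\tilde u^2\le Ku^2+(1+\rho)\tilde u(\tilde w-w)$. Taking expectations proves (i).

(ii) Apply Lemma A4 with $Y=0$ and sign probability $\rho/(1+\rho)$. Set $\pi=1$ where $S=1$ and $\pi=\rho$ elsewhere. Then $\mathbb E\pi=p:=2\rho/(1+\rho)$ and $\mathbb E\pi^2=\rho$. It follows that $\xi(1/p)=K-1$ and $\xi^*\le\xi(2/(1+\rho))=(K-1)/K$.

The law $Q$ of the lemma has $\pi\equiv p$, for which the model is correct. By Markov's inequality, the event $\mathbb E_X(\hat w-1/p)^2\le\epsilon_n^{1/2}$ has $Q$-probability tending to one. By the lemma, the same holds under some sequence of distributions $P_S$. On this event, $\xi(\hat w)^{1/2}\ge(K-1)^{1/2}-\epsilon_n^{1/4}$ under $P_S$. Hence $K'(K-1)/K\ge K-1$. □

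The number $K$ is the constant in the classical Kantorovich inequality. It diverges as $\rho\to0$, so this strategy gives no finite factor without strict overlap.

### 3.3 Augmented weighting with sequential tests

Choose an integer $k\le n/3$ such that

$$
\tau:=\frac{L\log(Mn)}k\le1.
$$

Split the sample into parts of sizes $k$, $k$, and $n-2k$.

**Step 1: Weights.** Let $\hat w$ minimize $\sum_i\{R_iv(X_i)^2-2v(X_i)\}$ over $v\in\mathcal W$, using the first part. This is the least squares loss of Kanamori *et al.* (2009) and Chernozhukov *et al.* (2021).

**Step 2: Augmentation.** For $0<t\le1/3$ and $q\in[-1,1]$, define

$$
\alpha_t=\frac{(1+t^2)^2}{2t},\qquad\gamma_t=\frac{t(1-t^2)}2,\qquad\delta_t=\frac1{2\alpha_t},\qquad
g_t(q)=\frac2{1+\sqrt{1-4\delta_t\min\{q,\,2-4\delta_t\}}}.
$$

For each $v\in\mathcal W$, $\sigma\in\{-1,1\}$, and $t\in\{1/(3n),2/(3n),\dots,1/3\}$, define a *bias test*

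$$
a_{v,\sigma,t}(x,q)=\eta_t\,\sigma\{\hat w(x)-v(x)g_t(\sigma q)\},\qquad\eta_t=\frac{\sqrt\tau}{8L\max\{t,\sqrt\tau\}}.
$$

Add one *variance test*

$$
a_0(x,q)=-\eta_0\,\hat w(x)\{\hat w(x)-1\}q,\qquad\eta_0=\frac{\sqrt\tau}{4L^2}.
$$

There are $J=2Mn+1$ tests, which I index by $j$. Each is continuous in $q$ and satisfies $|a_j|\le1/4$, because $0<g_t\le2$ (Lemma A1).

Number the second part of the sample $i=1,\dots,k$, and start with $\omega_{1j}=1/J$. At round $i$, let

$$
q_i(x)=\min\Big\{q\in[-1,1]:\sum_j\omega_{ij}a_j(x,q)\le0\Big\},\tag{4}
$$

with $q_i(x)=1$ if the set is empty. Then put $A_{ij}=R_ia_j(X_i,q_i(X_i))$ and $Z_{ij}=A_{ij}\{Y_i-q_i(X_i)\}$, and update

$$
\omega_{i+1,j}=\omega_{ij}F_{ij},\qquad F_{ij}=1+Z_{ij}+\tfrac12Z_{ij}^2-2A_{ij}^2.\tag{5}
$$

Every $F_{ij}$ is at least $3/8$. The augmentation function is $\hat m=k^{-1}\sum_{i=1}^kq_i$.

**Step 3: Estimation.** Using the third part, compute

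$$
\frac1{n-2k}\sum_i\big[\hat m(X_i)+R_i\hat w(X_i)\{Y_i-\hat m(X_i)\}\big].\tag{6}
$$

The estimator $\hat\mu$ is the projection of (6) onto $[-1,1]$. It uses no knowledge of $\xi^*$ or of the best weights.

### 3.4 Attaining the optimal bound of bias

Given the first two parts of the sample, the bias of (6) is

$$
b=\mathbb E_X[(\pi\hat w-1)(m-\hat m)].
$$

Write $e_i=m-q_i$, and let

$$
T_j=\sum_{i=1}^k\mathbb E_X\big[\pi\,a_j(X,q_i(X))\,e_i-12\pi\,a_j(X,q_i(X))^2\big].\tag{7}
$$

The proofs use three facts from the Appendix. Fix $w\in\mathcal W$, and put $\xi=\xi(w)$ and $d^2=\mathbb E_X[\pi(\hat w-w)^2]$. Then

$$
\|d^2\|\le CL(\xi+\tau),\qquad\|(T_j)_+\|\le C\log(Mn)\quad\text{for each }j,\tag{8}
$$

by Lemmas A2 and A3. Lemma A1 gives, for all real $u$ and all $m,q\in[-1,1]$,

$$
\{(1+u)g_t(q)-1\}(m-q)\le\alpha_tu^2+\gamma_t.\tag{9}
$$

Inequality (9) is the source of the sharp constant. The lines $\alpha_t\xi+\gamma_t$ are tangents to $B$.

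**Proposition 2** (Bias bound): Under (2), for every $w\in\mathcal W$ with $\xi(w)\le1$,

$$
\|b\|\le\sqrt c\,\big\{(1+C\sqrt\tau)B(\xi(w))+C\tau\big\}.
$$

*Proof.* Let $t_0=\sqrt{\xi/(1-\xi)}$ if $\xi\le1/10$, and $t_0=1/3$ otherwise. Let $t$ be the smallest grid point with $t\ge t_0$. For $\xi>0$, substitution gives $\alpha_{t_0}\xi+\gamma_{t_0}=B(\xi)$. On $(0,1/3]$, $\alpha_t$ is decreasing and $\gamma_t$ is $1/2$-Lipschitz. Since $1/n\le\tau$, we obtain

$$
\alpha_t\xi+\gamma_t\le B(\xi)+\tau,\qquad t\le B(\xi)+\tau,\qquad\xi\le9t^2.\tag{10}
$$

These inequalities also hold when $\xi=0$.

Fix $\sigma$, let $j=(w,\sigma,t)$, and put $u=\pi w-1$. Applying (9) to $(\sigma m,\sigma q_i)$ gives, at every $x$,

$$
\begin{aligned}
\sigma(\pi\hat w-1)e_i&=\sigma\pi\{\hat w-wg_t(\sigma q_i)\}e_i+\sigma\{(1+u)g_t(\sigma q_i)-1\}e_i\\
&\le\eta_t^{-1}\pi a_je_i+\alpha_tu^2+\gamma_t.
\end{aligned}\tag{11}
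$$

We have $V(w)\le L\,\mathbb E[\pi w]\le2L$, and $|g_t-1|\le4t$ by Lemma A1. Hence $\mathbb E_X[\pi a_j^2]\le\eta_t^2(2d^2+64Lt^2)$. Integrating (11), averaging over $i$, and using (7) gives

$$
\sigma b\le\alpha_t\xi+\gamma_t+\frac{T_{w,\sigma,t}}{k\eta_t}+12\eta_t(2d^2+64Lt^2).
$$

Let $r=\max\{t,\sqrt\tau\}$. By (8) and (10), $\|2d^2+64Lt^2\|\le CLr^2$. Taking the maximum over the two signs and then taking norms yields

$$
\|b\|\le B(\xi)+\tau+\frac{C\log(Mn)}{k\eta_t}+C\eta_tLr^2\le B(\xi)+\tau+Cr\sqrt\tau.
$$

Finally, $r\sqrt\tau\le t\sqrt\tau+\tau\le B(\xi)\sqrt\tau+2\tau$. □

### 3.5 Attaining the optimal bound of the mean squared error

The main result adds the variance to Proposition 2.

**Proposition 3** (Oracle inequality for the MSE): Let $\mathcal W$ contain $M$ functions with values in $[1,L]$. Let $k\le n/3$ and $\tau=L\log(Mn)/k\le1$. For every distribution satisfying (2),

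$$
\mathbb E[(\hat\mu-\mu)^2]\le c\min_{w\in\mathcal W}\left[\big\{(1+C\sqrt\tau)B(\xi(w))+C\tau\big\}^2+\frac{V(w)+CL\sqrt\tau}{n-2k}\right],\tag{12}
$$

where $C$ is an absolute constant.

*Proof.* Fix $w$ and write $\xi=\xi(w)$. If $\xi>1$, then $B(\xi)>2\ge|\hat\mu-\mu|$ and the bound is trivial. Suppose $\xi\le1$.

For a function $q$ with values in $[-1,1]$, let $\psi_q=q(X)+R\hat w(X)\{Y-q(X)\}$. Let $U$ be the second moment of $\psi_{\hat m}$ at a new observation, given the first two parts of the sample. Projection onto $[-1,1]$ cannot increase the error, so

$$
\mathbb E[(\hat\mu-\mu)^2]\le\|b\|^2+\frac{\mathbb E[U]}{n-2k}.\tag{13}
$$

With $e=m-q$, assumption (2) gives $\mathbb E[(Y-q)^2\mid X]\le1-q^2-2qe$. Therefore

$$
\begin{aligned}
\mathbb E[\psi_q^2\mid X]&\le\pi\hat w^2+q^2(1-\pi\hat w^2)-2\pi\hat w(\hat w-1)qe\\
&\le\pi\hat w^2+|\pi\hat w-1|+2\eta_0^{-1}\pi a_0e,
\end{aligned}
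$$

where the second line uses $\hat w\ge1$.

The function $\psi_q^2$ is convex in $q$, so $U$ is at most the average of the second moments of $\psi_{q_1},\dots,\psi_{q_k}$. Also,

$$
\mathbb E_X[\pi a_0^2]\le\eta_0^2L^2\,\mathbb E_X[\pi\hat w^2],\qquad\mathbb E_X[\pi\hat w^2]\le\big(\sqrt{V(w)}+d\big)^2,\qquad\mathbb E_X|\pi\hat w-1|\le\sqrt\xi+d.
$$

Using (7), we obtain

$$
U\le(1+6\sqrt\tau)\big(\sqrt{V(w)}+d\big)^2+\sqrt\xi+d+\frac{8L^2T_0}{k\sqrt\tau}.
$$

Now (8), $V(w)\le2L$, and $\xi,\tau\le1$ give

$$
\mathbb E[U]\le V(w)+CL(\sqrt\xi+\sqrt\tau).
$$

We have $B(\xi)\ge\sqrt\xi$ and $L/(n-2k)\le\tau$. Thus $L\sqrt\xi/(n-2k)\le\tau B(\xi)$, and this term is absorbed into the square in (12) by increasing $C$. Proposition 2 and (13) complete the proof. □

**Corollary 1** (Large sample properties): Fix $L$ and let $M$ depend on $n$. The following statements hold uniformly over $\mathcal P$.

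(i) If $\log M=o(n)$ and $k=\lfloor n/3\rfloor$, then $\mathbb E[(\hat\mu-\mu)^2]\le cB(\xi^*)^2+o(1)$.

(ii) If $\log M=o(\sqrt n)$ and $k=\lceil n^{3/4}\{\log(Mn)\}^{1/2}\rceil$, then

$$
\mathbb E[(\hat\mu-\mu)^2]\le\{1+o(1)\}\,c\min_{w\in\mathcal W}\Big\{B(\xi(w))^2+\frac{V(w)}n\Big\}.\tag{14}
$$

*Proof.* As before, it suffices to consider $w$ with $\xi(w)\le1$. Part (i) follows because $\tau\to0$. In part (ii), $k=o(n)$ and $\tau=o(n^{-1/2})$. Moreover, $V(w)\ge\mathbb E[\pi w]\ge1-\sqrt{\xi(w)}$, so $B(\xi(w))^2+V(w)/n\ge3/(4n)$. Every other term in (12) is of smaller order than this sum. □

Bound (14) is the benchmark (3) at the best $w$, with $\xi$ replaced by $B(\xi)^2=\xi+O(\xi^2)$.

The results extend to infinite models by discretization. Moving $w$ by at most $1/n$ in supremum norm changes $\sqrt{\xi(w)}$ by at most $1/n$ and $V(w)$ by at most $2L/n$. Both changes are absorbed in (12). We may therefore apply the method to a $1/n$-net of size $M$ and replace the minimum in (12) by the infimum over the whole model.

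For example, consider the capped logistic weights $\min\{L,1+\exp(-x^\top\beta)\}$. Suppose that the $p$ covariates and the coefficients are bounded, and that at most $s$ coefficients are nonzero. Then $\log M=O(s\log(pnL))$. If $\pi\ge1/L$, capping increases neither $\xi$ nor $V$.

### 3.6 Comparison with the existing methodologies

Table 1 lists the limiting MSE bounds that the available arguments provide.

**Table 1.** Limiting upper bounds on the MSE for a fixed model

| Method | Bound | Uses $\pi\ge\rho$ |
|---|---|---|
| IPW with the best weights known | $c\xi^*$ | No |
| DBW (Katsumata, 2024, Propositions 3 and 4) | $O(\rho^{-1}\log(e/\rho))\,c\xi^*$ | Yes |
| Best bound through $\xi(\hat w)$ (Proposition 1) | $\frac{(1+\rho)^2}{4\rho}\,c\xi^*$ | Yes |
| Multiaccurate regression (argument of Kim *et al.*, 2022) | $4c\xi^*$ | No |
| Proposed estimator | $cB(\xi^*)^2$ | No |

*Notes:* The DBW row takes weights at most $1/\rho$ and uses $\mathrm{KL}(w)\le\log(e/\rho)\xi(w)$. The fourth row uses $|m-\hat m|\le2\sqrt c$. We have $B(\xi)^2<4\xi$ for all $0<\xi<1$.

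One line of research changes the loss used to fit the weights (Imai and Ratkovic, 2014; Tan, 2020; Katsumata, 2024; Plaud *et al.*, 2026). Proposition 1(ii) limits the relative error of all such methods.

A second line corrects the estimator through the outcomes, and it is the closest to this paper. Kim *et al.* (2022), building on Hébert-Johnson *et al.* (2018), observe that a regression whose residuals are orthogonal to all candidate weights competes with the best of them. Wang and Shah (2024) obtain a bias of roughly $s\log(p)/n$ under a correct sparse logistic model with an arbitrary outcome regression. Gu *et al.* (2026) obtain the rate $n^{-1/2}$ plus approximation error plus squared stochastic error for general nuisance classes, up to constants that depend on boundedness conditions. Gu (2026) extends the correction of Wang and Shah to general propensity score learners.

The orthogonality idea and the second-order form of the term $C\tau$ belong to that literature. To my knowledge, the exact function $B$, inequality (9), and the simultaneous attainment of the bias and variance constants are new.

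Several tools are also borrowed. Rule (4) is a form of defensive forecasting (Vovk *et al.*, 2005). Okoroafor *et al.* (2025) use sequential tests with an online-to-batch conversion in a related prediction problem. The quadratic factor in (5), which accommodates heavy tails, follows Catoni (2012). The lower bounds hide variation on a fine partition, as in Robins and Ritov (1997) and Bousquet *et al.* (2019).

## 4. Optimality

This section examines the three main terms in (12). The lower bounds apply to every estimator $\bar\mu$, whether or not it uses weights. Since projection reduces the error, the proofs assume $|\bar\mu|\le1$.

### 4.1 The bias function

Fix an atomless covariate distribution. Let $\mathcal R(\xi)$ be the supremum of the root MSE of $\bar\mu$ over distributions in $\mathcal P$ with this covariate distribution and $\xi^*\le\xi$.

**Proposition 4** (Optimality of $B$):

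(i) Let $0<\xi\le1/10$, and let $\mathcal W$ contain the constants $2$ and $2(1-\xi)$. For every $n$ and every estimator,
$$\mathcal R(0)+\mathcal R(\xi)\ge\sqrt c\,B(\xi).$$

(ii) Let $1/10<\xi<1$ and $B'<B(\xi)$. There is a model of two bounded weight functions for which $\mathcal R(0)+\mathcal R(\xi)\ge\sqrt c\,B'$ for every $n$ and every estimator.

*Proof.* (i) Let $t=B(\xi)$, so that $1-\xi=1/(1+t^2)$. Apply Lemma A4 with sign probability $1/2$, $\pi=(1+tS)/2$, and $Y=S$. Every $P_S$ has $\mu=0$, and the weight $2(1-\xi)$ has relative error

$$
\mathbb E\Big[\Big(\frac{1+tS}{1+t^2}-1\Big)^2\Big]=\frac{t^2}{1+t^2}=\xi.
$$

The lemma gives $\mathcal R(\xi)^2\ge\mathbb E_Q[\bar\mu^2]$.

The law $Q$ is also the observed-data law when $\pi\equiv1/2$ and $Y\in\{-1,1\}$ has mean $t$, independently of $X$. That distribution has $\xi^*=0$ and $\mu=t$. Hence $\mathcal R(0)^2\ge\mathbb E_Q[(\bar\mu-t)^2]$. The triangle inequality proves (i).

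(ii) Divide the covariate space into parts with probabilities $1-\nu$ and $\nu=(10\xi-1)/9$. On the first part, use the preceding construction with $t=1/3$. On the second, use a small sign probability $a$ and $Y=S$. Set $\pi=1/2$ where $S=1$ and $\pi=a^2$ elsewhere.

Let the first weight function be $9/5$ on the first part and $2$ on the second. Its relative error under $P_S$ is at most $(1-\nu)/10+\nu=\xi$.

Under $Q$, the response probability on the second part is $p=a/2+(1-a)a^2$. The respondents there have mean $h=\{a/2-(1-a)a^2\}/p$. Let the second weight function be $2$ on the first part and $1/p$ on the second. Then $Q$ is the observed-data law of a distribution with $\xi^*=0$ and mean $(1-\nu)/3+\nu h$.

Every $P_S$ has mean $\nu(2a-1)$. As $a\to0$, the difference between the two means tends to $(1-\nu)/3+2\nu=B(\xi)$. The argument in (i) applies. □

An estimator that is uniformly consistent under a correct model has $\mathcal R(0)\to0$. Thus $B$ cannot be lowered at any point of $(0,1)$ in Corollary 1(i). In particular, the bound $c\xi^*+o(1)$ is unattainable over all models. In part (ii), the weights become large as $B'$ approaches $B(\xi)$, so I do not claim that the linear part of $B$ is optimal for each fixed $L$.

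### 4.2 The constants under mild misspecification

**Proposition 5** (Exact minimax MSE): Fix an atomless covariate distribution and a bounded weight function $w$ with $\inf w>1$. Let $\epsilon_n\to0$. Let $\mathcal P_n$ consist of the distributions in $\mathcal P$ with this covariate distribution and $\xi(w)\le\epsilon_n^2$. Then

$$
\inf_{\bar\mu}\sup_{\mathcal P_n}\mathbb E[(\bar\mu-\mu)^2]=\{1+o(1)\}\,c\Big\{\epsilon_n^2+\frac{\mathbb E[w(X)]}n\Big\}.
$$

The infimum includes estimators that know $w$. The proposed estimator attains this risk under the conditions of Corollary 1(ii) whenever its model contains $w$.

*Proof.* Let $w\le L$. On $\mathcal P_n$ we have $|V(w)-\mathbb Ew|\le L\epsilon_n$, so the upper bound follows from (14).

For the lower bound, fix $\kappa\in(0,1/2)$ and write $\epsilon=\epsilon_n$. Let $v=w/\mathbb Ew$, $|\theta|\le\kappa/(2L)$, and $\sigma=\pm1$. Apply Lemma A4 with sign probability $1/2$, outcomes in $\{-1,1\}$, and

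$$
\pi=\frac{1+\epsilon S}w,\qquad m=\theta v+\sigma(1-\kappa)(\epsilon-S).
$$

For large $n$, we have $0<\pi\le1$ and $|m|\le1$. Also, $\xi(w)=\epsilon^2$ and $\mu=\theta+\sigma(1-\kappa)\epsilon$.

The product $(1+\epsilon S)(\epsilon-S)$ averages to zero over $S$. The law $Q_\theta$ of the lemma therefore has response probability $1/w$ and respondent mean $\theta v$, and it does not depend on $\sigma$. Averaging over $\sigma$ shows that the maximum risk is at least

$$
(1-\kappa)^2\epsilon^2+\sup_\theta\mathbb E_{Q_\theta}[(\bar\mu-\theta)^2].
$$

The Fisher information of $Q_\theta$ is

$$
\mathbb E\Big[\frac{v^2}{w(1-\theta^2v^2)}\Big]\le I:=\frac1{(1-\kappa^2)\,\mathbb Ew}.
$$

Take a smooth prior on the interval for $\theta$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes risk is at least $1/(nI+I_0)$. Letting $n\to\infty$ and then $\kappa\to0$ proves the claim. □

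### 4.3 The cost of model size

**Proposition 6** (Necessity of the second-order term): Let $L\ge4$ and $M\ge2$. There is a model of $M+1$ weight functions with values in $[1,L]$ for which every estimator satisfies

$$
\sup_{P\in\mathcal P:\ \xi^*=0}\mathbb E[(\bar\mu-\mu)^2]\ge\frac c{288}\min\Big\{1,\frac{L\log M}n\Big\}^2.
$$

*Proof.* Let $X$ be uniform on $\{-1,1\}^M$ and let $Y\in\{-1,1\}$. Put $p=2/L$ and $\epsilon^2=\min\{1/4,\,L\log M/(6n)\}$. Under $P_0$, set $\pi=p$ and $m=0$. Under $P_j$, for $j=1,\dots,M$, set

$$
\pi=p(1+\epsilon x_j),\qquad m=\frac{\epsilon x_j}{1+\epsilon x_j}.
$$

The model consists of the corresponding functions $1/\pi$. The mean is zero under $P_0$ and $-\epsilon^2/(1-\epsilon^2)$ under every other $P_j$.

The likelihood ratio of $P_j$ to $P_0$ for one observation is $1+\epsilon x_jG$, where $G=R(1+Y)-(1-R)p/(1-p)$. Under $P_0$, the variable $G$ is independent of $X$, and $\mathbb EG^2=2p+p^2/(1-p)\le3p$. The chi-square divergence of $M^{-1}\sum_{j\ge1}P_j^n$ from $P_0^n$ is therefore at most

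$$
\{(1+3p\epsilon^2)^n-1\}/M\le1.
$$

Their total variation distance is then at most $1/2$. The two squared errors sum to at least $\epsilon^4/2$ at every sample point, so the maximum risk is at least $\epsilon^4/8$. □

For $M\ge n$ and $k=\lfloor n/3\rfloor$, this matches the term $c\tau^2$ in (12) up to an absolute constant.

## 5. Conclusions

Fitting weights by KL divergence can leave the MSE an arbitrarily large factor above the bound for the best weights in the model. A suitable augmentation reduces the limiting factor to $1/(1-\xi^*)$ when $\xi^*\le1/10$. No procedure that is uniformly consistent under a correct model can improve this factor for all models. These conclusions require bounded working weights, missingness at random, and a known conditional second-moment bound.

Three problems remain. The first is to attain (12) for logistic models in time polynomial in the number of covariates. The second is to determine how much is lost when $c$ is unknown. The third is to find the exact bias function for a fixed weight cap when $\xi^*>1/10$.

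## Appendix. Auxiliary results

**Lemma A1** (Pointwise inequality): For $0<t\le1/3$, the function $g_t$ is continuous on $[-1,1]$ and satisfies $0<g_t\le2$, $|g_t-1|\le4t$, and (9).

*Proof.* Drop the subscript $t$. We have $\delta=t/(1+t^2)^2\le27/100$. The expression under the square root is nonnegative. This is immediate if $\delta\le1/4$, and otherwise the expression is at least $(1-4\delta)^2$. Continuity and $0<g\le2$ follow.

Write $e=m-q$. Maximizing over $u$ shows that (9) is equivalent to

$$
H(e):=\tfrac12\delta g^2e^2+(g-1)e\le\gamma.
$$

*Case 1: $q\le2-4\delta$.* Let $y=1-1/g\le1/2$. Then $y(1-y)=\delta q$ and $g-1=\delta qg^2$. In particular, $|g-1|\le4\delta\le4t$. Also,

$$
2\delta H(e)=\delta^2g^2(m^2-q^2)\le\frac{\delta^2}{(1-y)^2}-y^2.
$$

Put $\zeta=t^2/(1+t^2)\le1/10$. Then $\delta^2=\zeta(1-\zeta)^3$ and $2\delta\gamma=\zeta(1-2\zeta)$. The claim follows from the identity

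$$
(1-y)^2\{y^2+\zeta(1-2\zeta)\}-\zeta(1-\zeta)^3=(y-\zeta)^2\{(1-\zeta-y)^2-\zeta\}.
$$

Its right-hand side is nonnegative because $1-\zeta-y\ge2/5$.

*Case 2: $q>q_0:=2-4\delta$.* Here $\delta>1/4$ and $g(q)=g(q_0)=\alpha$, so the bound on $|g-1|$ carries over. The function $H$ is convex, and $e\in[-2,1-q_0]$. Case 1 with $q=q_0$ and $m=1$ gives $H(1-q_0)\le\gamma$. At the other endpoint, $H(-2)=2-\alpha$, and

$$
\gamma-(2-\alpha)=\frac{(1-t)(1-3t)}{2t}\ge0.\qquad\square
$$

The next two proofs use an elementary fact. If $\mathbb Ee^{T/2}\le\sqrt N$ with $N\ge1$, then $\Pr(T>\log N+s)\le e^{-s/2}$. Integrating this tail gives

$$
\|T_+\|\le\log N+3.\tag{15}
$$

**Lemma A2** (Initial weights): For every $w\in\mathcal W$, the quantity $d^2=\mathbb E_X[\pi(\hat w-w)^2]$ satisfies

$$
\|d^2\|\le24L\xi(w)+192L^2(\log M+3)/k.
$$

*Proof.* Put $u=\pi w-1$, $\xi=\xi(w)$, and $d_v^2=\mathbb E[\pi(v-w)^2]$. Where $\pi w\ge1/2$, we have $1\le2L\pi$. Elsewhere, $1\le4u^2$. Hence

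$$
\mathbb E[(v-w)^2]\le2Ld_v^2+4L^2\xi.\tag{16}
$$

The difference between the losses of $v$ and $w$ is $\Delta_v=(v-w)\{R(v+w)-2\}$, and $|\Delta_v|\le2L^2$. By (16),

$$
\begin{aligned}
\mathbb E\Delta_v&=d_v^2+2\mathbb E[u(v-w)]\ge d_v^2-4L\xi-\frac{\mathbb E[(v-w)^2]}{4L}\ge\tfrac12d_v^2-5L\xi,\\
\mathbb E\Delta_v^2&\le4L^2d_v^2+4\mathbb E[(v-w)^2]\le12L^2d_v^2+16L^2\xi.
\end{aligned}
$$

Take $\lambda=1/(48L^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$
\mathbb Ee^{-\lambda\Delta_v}\le\exp\{-\lambda(d_v^2/4-6L\xi)\}.
$$

The sample sum of $\Delta_{\hat w}$ is nonpositive. Thus $T=\lambda k(d^2/4-6L\xi)$ satisfies

$$
\mathbb Ee^T\le\sum_{v\in\mathcal W}e^{\lambda k(d_v^2/4-6L\xi)}\big(\mathbb Ee^{-\lambda\Delta_v}\big)^k\le M.
$$

Jensen's inequality and (15) finish the proof. □

**Lemma A3** (Sequential tests): For every test $j$, $\|(T_j)_+\|\le\log J+3$.

*Proof.* Condition on the first part of the sample. By continuity in $q$, the function $q_i$ is measurable, and rule (4) ensures that

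$$
\Big\{\sum_j\omega_{ij}a_j(x,q_i(x))\Big\}\{m(x)-q_i(x)\}\le0.\tag{17}
$$

Indeed, the sum is zero unless either $q_i(x)=-1$ and the sum is negative, or $q_i(x)=1$ and the sum is positive.

Assumption (2) gives $\mathbb E[(Y-q)^2\mid X]\le4$ for $|q|\le1$. Given the past and $X_i$, the mean of $F_{ij}$ is therefore at most $1+\pi a_je_i$. By (17), $\sum_j\omega_{ij}$ is a nonnegative supermartingale. Consequently,

$$
\mathbb E\prod_{i=1}^kF_{ij}\le J.\tag{18}
$$

Let $f(z)=1+z+z^2/2$. Then $f(z)\ge1/2$ and $f(z)f(-z)=1+z^4/4\ge1$. Since $|A_{ij}|\le1/4$,

$$
F_{ij}^{-1}\le\frac{f(-Z_{ij})}{1-4A_{ij}^2}\le f(-Z_{ij})(1+6A_{ij}^2).
$$

Given the past, $X_i$, and $R_i$, the mean of $f(-Z_{ij})$ is at most $1-A_{ij}e_i+2A_{ij}^2$, which is itself at most $13/8$. The conditional mean of $F_{ij}^{-1}$ is therefore at most $1-A_{ij}e_i+12A_{ij}^2$.

Let $s_{ij}$ be the $i$th summand in (7), which depends only on the past. Averaging over $(X_i,R_i)$ gives $\mathbb E[F_{ij}^{-1}\mid\text{past}]\le1-s_{ij}\le e^{-s_{ij}}$. Hence

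$$
\mathbb E\Big[e^{T_j}\prod_{i=1}^kF_{ij}^{-1}\Big]\le1.
$$

Together with (18) and the Cauchy–Schwarz inequality, this yields $\mathbb Ee^{T_j/2}\le\sqrt J$. Now apply (15). □

**Lemma A4** (Hidden signs): Let the covariate distribution be atomless. Divide the covariate space into finitely many parts of positive probability, and assign a *sign probability* $a_\ell$ to part $\ell$. Consider functions $S$ with values in $\{-1,1\}$ such that $\Pr(S(X)=1\mid X\in\text{part }\ell)=a_\ell$ for every $\ell$.

Let $P_S$ be the distribution in which the law of $(R,Y)$ given $X=x$ is a prescribed function of $(x,S(x))$. Let $Q$ be the observed-data law obtained by replacing $S(X)$ with a sign drawn afresh for each unit, equal to one with probability $a_\ell$ on part $\ell$. Then, for every $n$ and every bounded statistic $\phi$,

$$
\sup_S\mathbb E_{P_S}[\phi]\ge\mathbb E_Q[\phi].
$$

*Proof.* Divide each part into $N$ cells of equal probability. Each cell is atomless, so it carries a measurable function $h$ that is uniform on $[0,1)$ under the conditional covariate distribution. Draw an independent uniform variable $\upsilon$ for each cell. Within a cell of part $\ell$, set $S(x)=1$ exactly when the fractional part of $h(x)+\upsilon$ is below $a_\ell$.

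Every realization of $S$ has the required proportions. Given covariate values in distinct cells, the signs are independent with the assigned probabilities. Two of the $n$ units share a cell with probability at most $n^2/N$. The sample law under $P_S$, averaged over $S$, is therefore within $n^2/N$ of $Q^n$ in total variation. Letting $N\to\infty$ proves the claim. □
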